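# Wasserstein Critics as Beckmann Transports: From Flow Matching to Optimal Maps at $\lambda\asymp d^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss that trains an autonomous gradient flow in Beckmann Transport Models becomes the critic loss of a gradient-penalty Wasserstein GAN when $|\nabla\phi|^2$ is replaced by $(|\nabla\phi|-1)^2$. We determine which transport this critic computes between Gaussian noise in $\mathbb R^d$ and bounded data of low intrinsic dimension. The answer changes when the penalty weight $\lambda$ crosses $d^{3/2}$. Below this scale, and in particular for every fixed $\lambda$, the critic is asymptotically a flow matching model: its rescaled gradient approximates the flow matching drift, and gradient ascent sends each noise sample to the same data point as the probability flow ODE. Above this scale, gradient ascent recovers the Brenier map. At the critical scale, for zero-padded targets, the trajectories solve a Benamou–Brenier problem with a $\chi^2$ penalty toward the flow matching marginals.

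## 1 Introduction

Flow matching (FM) generates data by integrating a drift regressed along segments $I_s=(1-s)x_0+sx_1$ that join noise $x_0$ to independent data $x_1$ [1–3]. Lee et al. [4] proved that the drift can be taken independent of time when the data lie on a manifold of codimension at least two. The currents of their *Beckmann Transport Models* satisfy the constraint of Beckmann's transportation problem, but need not minimize its cost. For gradient drifts, they rewrite the regression loss as
$$
\mathbb E[\phi(x_0)-\phi(x_1)]+\tfrac12\,\mathbb E|\nabla\phi(I_s)|^2 .
$$

A small change brings Beckmann's cost into this loss. Consider
$$
\mathcal L_\lambda(\phi)=\mathbb E[\phi(x_0)-\phi(x_1)]+\lambda\,\mathbb E\big(|\nabla\phi(I_s)|-1\big)^2 .\tag{1}
$$
This is exactly the WGAN-GP critic loss [5], with the generator frozen at noise. The penalty was designed to make $\phi$ a Kantorovich potential, and the dual problem is Beckmann's with a congestion term of weight $1/\lambda$ [6]. The same loss thus points toward two different couplings, and we ask: *if a noise sample follows the gradient of this critic, which data point does it reach?*

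We answer this question in high ambient dimension, assuming only that the support of the data is bounded and has controlled covering numbers. The answer is governed by
$$
\kappa=\lambda/d^{3/2}.
$$
Our **main contributions** are the following.

- Every nearly optimal critic, once rescaled, reproduces the FM drift with mean squared error $O(\kappa+d^{-1/2})$, although the drift itself has squared norm about $d$ (Theorem 1).
- The endpoint map of gradient ascent converges to the time-dependent FM map if $\kappa\to0$, and to the quadratic optimal transport map if $\kappa\to\infty$ (Theorem 2).
- For a zero-padded target we identify the limit at every $\kappa\in(0,\infty)$. It differs from FM unless the target is a single point, so the exponent $3/2$ is sharp (Theorem 3).

### 1.1 Related work

**Gradient penalties and congested transport.** The closest work is that of Milne and Nachman [6]. For the one-sided penalty and densities on a bounded domain, they show that the critic solves a congested transport problem. The duality in Proposition 1 is theirs, adapted to our setting. Stanczuk et al. [7] give empirical evidence that WGAN-GP does not compute the Wasserstein distance, and Milne et al. [8] generate samples from the gradients of a sequence of critics. These works do not identify the transport selected in high dimension.

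**Autonomous and blind generative models.** Lee et al. [4] prove exact transport in fixed dimension. They note that imposing a gradient drift can change the flow lines. The idea that dimension supplies a clock is known: Poisson flows become diffusion models under infinite padding [9], and the noise level can be read from a sample of low intrinsic dimension [10, 11]. We use this idea, but also need the resulting field to be a gradient of almost constant length.

**Relationship with optimal transport.** We use standard facts about the Beckmann, Brenier and Benamou–Brenier problems from [12]. FM maps need not be optimal [13, 14]. Sobolev regularity of congested currents goes back to [15], and their continuity to [16, 17]. The limit problem in Theorem 3 is of mean-field planning type [18].

## 2 Critic flows and their high-dimensional limits

Let $\mu_0=\mathcal N(0,I_d)$, with density $\rho_0$. Draw $x_0\sim\mu_0$, $x_1\sim\mu_1$ and $s\sim U[0,1]$ independently, and write $I=I_s$ and $\Delta=x_1-x_0$.

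> **Assumption 1 (Bounded target of low intrinsic dimension).** There are $k,R\ge1$ such that $M=\operatorname{supp}\mu_1$ lies in $\bar B(0,R)$ and, for every $0<\epsilon\le R$, is covered by at most $(3R/\epsilon)^k$ closed balls of radius $\epsilon$ centered in $M$. Also $d\ge5$ and $d>k$.

No smoothness is required, and $M$ need not lie in a low-dimensional subspace. Every compactly supported target in $\mathbb R^n$, padded with zeros, qualifies with $k=n$.

The time-dependent FM drift is
$$
b_s(x)=\mathbb E[\Delta\mid I_s=x]=\frac{m_{1-s}(x)-x}{1-s},
$$
where, for $\alpha>0$, the denoiser $m_\alpha(x)$ is the mean of the probability measure proportional to
$$
\exp\Big(\frac{1-\alpha}{\alpha^2}\,x\cdot y-\frac{(1-\alpha)^2}{2\alpha^2}|y|^2\Big)\mu_1(dy).\tag{2}
$$
The solution of $\dot Y_s=b_s(Y_s)$, $Y_0=x_0$, has the law of $I_s$ at each time. Its terminal limit defines $T^{\rm FM}(x_0)=Y_1$. We write $T^{\rm OT}$ for the Brenier map from $\mu_0$ to $\mu_1$.

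The autonomous drift of [4] is $b(x)=\mathbb E[\Delta\mid I=x]$, which also averages over $s$. Let $\nu$ be the density of $I$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and set $r(x)=\operatorname{dist}(x,M)$.

### 2.1 The autonomous flow of a critic

For Lipschitz $\phi$, the chain rule gives
$$
\mathcal L_\lambda(\phi)=\int\big[\lambda(|\nabla\phi|-1)^2-b\cdot\nabla\phi\big]\nu .\tag{3}
$$
Let $\mathcal G$ be the closure in $L^2(\nu)$ of the gradients of Lipschitz functions. Since $\nu$ is locally bounded below, each element of $\mathcal G$ is the gradient of some $\phi\in H^1_{\rm loc}$. We call such a $\phi$ a *critic* and define its loss by (3).

A velocity $u\in L^2(\nu)$ is *admissible* if $u-b\perp\mathcal G$. This is the divergence condition $\nabla\cdot(\nu u)=\mu_0-\mu_1$. Its congested Beckmann cost is
$$
\mathsf B_\lambda(u)=\int|u|\,\nu+\frac{\|u\|^2}{4\lambda}.
$$

> **Proposition 1 (The critic flow).** Under Assumption 1, $\mathcal L_\lambda$ has a unique minimizer $\phi$ up to constants. It is smooth, with $|\nabla\phi|>1$, on an open set of full measure. The field
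> $$u=2\lambda\,(|\nabla\phi|-1)\,\nabla\phi/|\nabla\phi|$$
> minimizes $\mathsf B_\lambda$ among admissible velocities. For almost every $x_0$, gradient ascent on $\phi$ first reaches $M$ in finite time, at a point $T(x_0)$.
>
> Let $(X_t)_{t\le\tau}$ be this trajectory run at constant speed $\sqrt d$, and put $\omega=|u|/\sqrt d$. Then, for all measurable $f\ge0$,
> $$\mathbb E\int_0^\tau f(X_t)\,dt\le\int f\,\omega\,\nu,\qquad W_1(T_\sharp\mu_0,\mu_1)\le\int|u|\,\nu-\mathbb E\,r(x_0).\tag{4}$$

The proof is in Appendix A. It also shows that the one-sided penalty $(|\nabla\phi|-1)_+^2$ has the same minimizer. We freeze $X_t$ at $T(x_0)$ for $t\ge\tau$.

### 2.2 The critic loss as flow matching

> **Proposition 2 (Regression plus a speed penalty).** Let $\beta=d^{-1/2}+(2\lambda)^{-1}$. Up to a constant independent of $\psi$, we have $\mathcal L_\lambda(\beta\psi)=\beta\,\mathcal J(\psi)$, where
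> $$\mathcal J(\psi)=\tfrac12\|\nabla\psi-b\|^2+\kappa d\,\big\||\nabla\psi|-\sqrt d\,\big\|^2 .\tag{5}$$

*Proof.* Expand the squares and use $\tfrac12+\kappa d=\lambda\beta$. ∎

The first term is the autonomous FM loss. The next result controls the effect of the second.

> **Theorem 1 (Critics learn the FM drift).** Under Assumption 1, let $\lambda>0$ and let $\phi$ be any critic with $\mathcal L_\lambda(\phi)\le\min\mathcal L_\lambda+\varepsilon$. Then
> $$\big\|\beta^{-1}\nabla\phi-b\big\|^2\le C\Big(\frac{\lambda}{d^{3/2}}+\frac1{\sqrt d}\Big)+\frac{6\varepsilon}{\beta},$$
> where $C=C_0(kR)^{C_0}$ for an absolute constant $C_0$. The same bound holds, with the norm restricted to $\{r\ge2/\sqrt d\}$, when $b(x)$ is replaced by $b_{\hat s(x)}(x)$, where $\hat s=1-r/\sqrt d$.

*Proof sketch.* The drift $b_s$ is a gradient for each $s$. We evaluate a suitably normalized potential for it at the estimated time $\hat s(x)$. This produces a time-independent $\psi_*$ with $\|\nabla\psi_*-b\|^2=O(d^{-1/2})$ and $|\nabla\psi_*|^2=d+O(1)$. Its speed penalty in (5) is therefore $O(\kappa)$, and any nearly optimal critic must do nearly as well. Appendix B contains the full proof. ∎

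**Remark 1 (Role of blindness).** The speed $|b_s(I_s)|$ fluctuates by order one, because $|x_0|$ does. Fluctuations of that size would cost $\lambda/\sqrt d$ in (5). A time-independent field cannot distinguish a longer noise vector from an earlier time, and replacing $s$ by $\hat s$ reduces the fluctuations to order $d^{-1/2}$. This is why the threshold is $d^{3/2}$ rather than $d^{1/2}$.

The same construction shows that the gradient constraint of [4] raises the minimal autonomous FM loss by only $O(d^{-1/2})$.

### 2.3 The transport map

> **Theorem 2 (Transition from flow matching to optimal transport).** Fix $k$ and $R$. For each large $d$, take any target satisfying Assumption 1 and any $\lambda=\lambda_d>0$. Let $d\to\infty$.
>
> (i) If $\lambda/d^{3/2}\to0$, then $\mathbb E|T(x_0)-T^{\rm FM}(x_0)|^2\to0$. Moreover, for each $\delta\in(0,1)$ there are random times $t(s)$ such that, in probability,
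> $$\sup_{s\le1-\delta}\big(|t(s)-s|+|X_{t(s)}-Y_s|\big)\to0 .$$
>
> (ii) If $\lambda/d^{3/2}\to\infty$, then $\mathbb E|T(x_0)-T^{\rm OT}(x_0)|^2\to0$.

*Proof sketch.* For (i), the first inequality in (4) transfers Theorem 1 from the training distribution to the critic's own trajectories. For (ii), the distance $|x_0-y|$ depends on $y\in M$ through $|x_0-y|^2/(2\sqrt d)$ to leading order. A nearly optimal coupling therefore gains order $d^{-1/2}$ in length, and it pays only $O(d/\lambda)$ in congestion. See Appendix C. ∎

**Remark 2 (The two limits differ).** Zero-padding changes neither $T^{\rm FM}$ nor $T^{\rm OT}$. They already differ on a set of positive measure for a target of four points in the plane [14].

### 2.4 The critical window

Fix a compactly supported $\mu_1$ on $\mathbb R^n$, pad it with zeros, and let a bar denote the first $n$ coordinates. Let $\bar\mu_s$ be the law of $\bar I_s$. A *bridge* is an absolutely continuous random path $\gamma$ in $\mathbb R^n$ with $\gamma_0\sim\mathcal N(0,I_n)$ and $\gamma_1\sim\mu_1$. Define
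$$
\mathcal F_\kappa(\gamma)=\frac12\,\mathbb E\int_0^1|\dot\gamma_s|^2ds+\frac1{4\kappa}\int_0^1\chi^2\big(\operatorname{law}(\gamma_s)\,\big\|\,\bar\mu_s\big)\,ds .
$$

> **Theorem 3 (Critical scaling).** Suppose $\lambda/d^{3/2}\to\kappa_*\in(0,\infty)$. The laws of $(\bar X_t)_{t\in[0,1]}$ are tight in $C([0,1];\mathbb R^n)$, and every limit point is a bridge minimizing $\mathcal F_{\kappa_*}$.
>
> All minimizers have the same time marginals, so $\operatorname{law}(\bar X_t)$ converges for each $t$. The limiting curve of marginals differs from $(\bar\mu_t)_{t\in[0,1]}$ unless $\mu_1$ is a point mass.

*Proof sketch.* The norm of the padded coordinates acts as a clock. The excess length of a trajectory then becomes its kinetic energy, and congestion becomes the $\chi^2$ term. Appendix D proves matching upper and lower bounds. ∎

## 3 Concluding remarks

Adding Beckmann's cost to autonomous flow matching leaves the limiting transport unchanged as long as $\lambda=o(d^{3/2})$. In this range the coupling is determined by the interpolant on which the penalty is sampled. Optimal transport emerges only at a much larger penalty, and it is then optimal for the quadratic cost.

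All results concern population losses. Theorem 1 applies to any critic that nearly attains the minimum, and remains informative when $k$ and $R$ grow like a small power of $d$. Theorems 2 and 3 concern the exact minimizer.

**Open directions.** Data of radius $R\asymp\sqrt d$, the usual normalization for images, are not covered. In the critical window we have not shown that the limiting coupling is unique. We also do not treat sources produced by a partially trained generator.

## Appendix A. Construction of the critic flow

Put $A(g)=(|g|-1)_+\,g/|g|$ and $\Omega=\mathbb R^d\setminus M$. The set $M$ is Lebesgue-null because $k<d$, and $\nu$ is smooth and positive on $\Omega$. Besides classical elliptic regularity, we use one published result.

**Continuity theorem** ([17], extending [16]). *If $\phi\in H^1_{\rm loc}$ on an open subset of $\mathbb R^d$ and $\nabla\cdot A(\nabla\phi)\in L^q_{\rm loc}$ for some $q>d$, then $A(\nabla\phi)$ is continuous.*

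**Proof of Proposition 1.**

*Step 1: The convex problem.* The functional
$$\mathcal L^+(g)=\int\big[\lambda(|g|-1)_+^2-b\cdot g\big]\nu$$
is convex, continuous and coercive on $\mathcal G$. Let $g=\nabla\phi$ be a minimizer, and set $v=A(g)$ and $u=2\lambda v$. The first-order condition says that $u$ is admissible.

For every vector $u'$,
$$|u'|+|u'|^2/(4\lambda)\ge u'\cdot g-\lambda(|g|-1)_+^2,$$
with equality at $u'=u$. Since $\int u'\cdot g\,\nu$ is the same for all admissible $u'$, the field $u$ minimizes $\mathsf B_\lambda$. By strict convexity it is the only minimizer.

*Step 2: Sobolev regularity.* Write $g=v+p$, so that $|p|\le1$ and $|v|p=v$. For another pair $v'=A(g')$ this gives
$$
(v-v')\cdot(g-g')\ge|v-v'|^2,\qquad |v|\,|g-g'|\le(|v|+2)\,|v-v'|.\tag{6}
$$
Let $\Psi_h$ be the flow of a smooth field with compact support $K\subset\Omega$, and let a subscript $h$ denote composition with $\Psi_h$. Test the equation $2\lambda\nabla\cdot(\nu v)=\rho_0$ with $\phi-\phi_{-h}$ and change variables by $\Psi_h$. Subtracting the equation tested with $\phi_h-\phi$ gives
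$$
2\lambda\int_K\big(v_h-v+O(|h||v_h|)\big)\cdot\big(g_h-g+O(|h||g_h|)\big)\nu=\int\rho_0\,(\phi_h-2\phi+\phi_{-h}).
$$
The right side is $O(h^2)$, as one sees by moving the flow onto $\rho_0$. By (6), $E=\|v_h-v\|_{L^2(K)}$ satisfies $E^2\le C|h|E+Ch^2$. Hence $v\in H^1_{\rm loc}(\Omega)$.

The gradient of $\nu u$ vanishes almost everywhere on $\{u=0\}$, whereas its divergence is $\rho_0>0$. So $\{u=0\}$ is null, and $g=v+v/|v|$ is determined by $u$. Since $\mathcal L_\lambda\ge\mathcal L^+$ with equality at $g$, both losses have this unique minimizer.

*Step 3: Smoothness.* We have $\nabla\cdot(\nu\nabla\phi)=\rho_0/(2\lambda)+\nabla\cdot(\nu p)$ with $|p|\le1$. Calderón–Zygmund estimates give $g\in L^q_{\rm loc}(\Omega)$ for all $q<\infty$. Thus
$$\nabla\cdot v=\rho_0/(2\lambda\nu)-v\cdot\nabla\log\nu\in L^q_{\rm loc}(\Omega),$$
and $v$ is continuous. On the open set $U=\{x\in\Omega:v(x)\ne0\}$, the gradient $g$ is continuous and the equation is locally uniformly elliptic. Hence $\phi$ is smooth on $U$.

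*Step 4: Occupation density.* Let $Z_t$ be the maximal flow of $u$ in $U$. It traces the same curves as gradient ascent. As in the flow-tube computation of [4],
$$
-\frac{d}{dt}\big[\nu(Z_{-t})\det DZ_{-t}\big]=\rho_0(Z_{-t})\det DZ_{-t}.
$$
The integral of the right side over the backward lifetime is the occupation density $\nu_0$ of the flow started from $\mu_0$. Therefore $\nu_0\le\nu$, and a time change gives the first inequality in (4).

In particular, almost every trajectory has finite lifetime and finite length, so it has an endpoint $T\notin U$. Gradient ascent has speed greater than one, so it too arrives in finite time. For Lipschitz $\psi$,
$$
\mathbb E[\psi(T)-\psi(x_0)]=\int u\cdot\nabla\psi\;\nu_0 .\tag{7}
$$

*Step 5: The endpoint.* Let $0\le\eta\in C_c^\infty(\Omega)$, and let $\zeta$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Apply (7) to $\psi=\eta\,\zeta(|u|/\epsilon)$. Since $T\notin U$, we have $\psi(T)=\eta(T)$. Hence
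$$
\mathbb E\,\eta(T)\le C\int_{\operatorname{supp}\eta\,\cap\,\{|u|\le2\epsilon\}}(1+|\nabla u|)\longrightarrow0\qquad(\epsilon\to0),
$$
so $T\in M$ almost surely.

By (7) and admissibility,
$$\mathbb E[\psi(x_1)-\psi(T)]=\int u\cdot\nabla\psi\,(\nu-\nu_0).$$
For $\psi=r$ the left side vanishes. Taking the supremum over 1-Lipschitz $\psi$ therefore gives
$$
W_1(T_\sharp\mu_0,\mu_1)\le\int|u|(\nu-\nu_0)=\int(|u|+u\cdot\nabla r)(\nu-\nu_0)\le\int(|u|+u\cdot\nabla r)\,\nu .
$$
Finally, $\int u\cdot\nabla r\,\nu=-\mathbb E\,r(x_0)$. ∎

## Appendix B. A potential of almost constant slope

We write $W=O_*(\eta)$ if the random variable $W$ satisfies $\|W\|_{L^p}\le C_p(kR)^{C_p}\eta$ for every $p<\infty$, with $C_p$ depending only on $p$. By Hölder's inequality, such bounds multiply. For example, $|\Delta|=\sqrt d+O_*(1)$ and $\Delta\cdot x_1=O_*(1)$.

For $0<a\le1$, we have
$$
G_a:=\sup_{y,y'\in M}\frac{|x_0\cdot(y-y')|}{|y-y'|+a},\qquad \|G_a\|_{L^p}\le C_p\sqrt{k\log(3R/a)}.\tag{8}
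$$
To see this, replace $y,y'$ by their nearest points in an $a$-net. Pairs of net points contribute at most twice the largest absolute value among $(3R/a)^{2k}$ standard Gaussians. Chaining the remainders through nets of mesh $2^{-i}a$ contributes at most $C_p\sum_i2^{-i}\sqrt{k(i+1+\log(3R/a))}$. In particular, $\sup_{y\in M}|x_0\cdot y|=O_*(1)$.

**The trial potential.** Let $\pi(x)$ be the nearest point of $M$, which is unique almost everywhere. Set $\hat a=r/\sqrt d$ and $e=-\nabla r=(\pi-x)/r$. For $\alpha>0$, put $\theta=(1-\alpha)/\alpha$ and
$$
H=\frac{|y|^2}2-\frac{|x-y|^2-r(x)^2}{2\alpha},\qquad
\Xi_\alpha(x)=\frac1\theta\log\int \exp(\theta H)\,\mu_1(dy).
$$
The normalized measure $\exp(\theta H)\mu_1$ is (2), and we denote its averages by $\langle\cdot\rangle$. The function $\Xi$ extends smoothly across $\theta=0$, and
$$
\nabla_x\Xi_\alpha=\frac{m_\alpha-\pi}\alpha,\qquad
\partial_\alpha\Xi_\alpha=\langle\partial_\alpha H\rangle-\frac1{\alpha^2}\int_0^1t\operatorname{Var}_{t\theta}(H)\,dt,\tag{9}
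$$
where $\operatorname{Var}_{t\theta}$ refers to the normalized measure $\exp(t\theta H)\mu_1$.

Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/d]$, equals $1$ on $[2/d,\infty)$, and has $|\chi'|\le2d$. Define
$$
F_\alpha=\chi(\alpha)\,\Xi_\alpha+(1-\chi(\alpha))\frac{|x|^2}2,\qquad
\psi_*=-\sqrt d\,r+F_{\hat a},\qquad
\hat b=\sqrt d\,e+(\nabla_xF_\alpha)\big|_{\alpha=\hat a}.
$$
Then
$$\nabla\psi_*=\hat b-d^{-1/2}(\partial_\alpha F_\alpha)\big|_{\alpha=\hat a}\,e .$$
Wherever $\hat a\ge2/d$, we have $\hat b=(m_{\hat a}-x)/\hat a=b_{\hat s}$.

By (9) and the inequality $0\le|x-y|^2-r^2\le4R(r+R)$, both $\hat b$ and $\nabla\psi_*$ are bounded by a fixed polynomial in $R$ and $d$. In particular, $\psi_*$ is Lipschitz.

> **Lemma 1.** With $C$ as in Theorem 1,
> $$\|\nabla\psi_*-\hat b\|^2\le\frac Cd,\qquad\big\||\hat b|-\sqrt d\,\big\|^2\le\frac Cd,\qquad\|\hat b-b\|^2\le\frac C{\sqrt d}.$$

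*Proof.* We evaluate everything at $x=I=x_1-a\Delta$, where $a=1-s$. For $y\in M$ put $w=(y-x_1)/a$, so that $y-x=a(w+\Delta)$. In Steps 1 and 2, the constants $C$ and $c$ are absolute.

*Step 1: The clock.* There is a random variable $N=O_*(1)$ with $N\ge R$ such that
$$
|\Delta\cdot w|\le N(|w|+1)\quad\text{for all }y\in M,\qquad \mu_1\big(\bar B(x_1,2a)\big)\ge \exp(-N).\tag{10}
$$
The first bound follows from (8). For the second, given $a$, the covering assumption shows that the ball has mass below $\exp(-t)$ with probability at most $(3R/a)^k\exp(-t)$. In both cases we then average over $a$, using that all powers of $\log(1/a)$ are integrable.

Let $w_\pi$ correspond to $y=\pi(x)$. Since $|w_\pi+\Delta|\le|\Delta|$, (10) gives $|w_\pi|\le3N$. It follows that
$$0\le|\Delta|-r/a\le\min\{3N,\,CN^2/|\Delta|\}.$$
Using the second bound when $|\Delta|\ge\sqrt d/2$ and the first otherwise, we obtain
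$$
r/a=|\Delta|+O_*(d^{-1/2}),\qquad \hat a/a=1+O_*(d^{-1/2}).\tag{11}
$$
The indicator of $\{\hat a/a\notin[\frac12,2]\}$ is therefore $O_*(d^{-j})$ for every fixed $j$. This event is negligible, in view of the polynomial bounds above and of $b_s(I)=O_*(\sqrt d)$. We work on its complement.

*Step 2: Posterior estimates.* We claim that, for all $\alpha\in[a/2,2a]$,
$$
\langle|w|^4\rangle+\frac1a\Big|\Xi_\alpha-\frac{|x_1|^2}2\Big|+|\partial_\alpha\Xi_\alpha|+|\partial_\alpha m_\alpha|\le CN^4.\tag{12}
$$
Put $q=\frac12(|w+\Delta|^2-|w_\pi+\Delta|^2)\ge0$ and $\tilde H=H-\frac12|x_1|^2$. By (10),
$$
\tfrac14|w|^2-CN^2\le q\le|w|^2+CN^2 .
$$
Moreover,
$$
\Big|\tilde H+\frac{a^2q}\alpha\Big|\le Ra|w|,\qquad
|\partial_\alpha(\theta\tilde H)|\le\frac{C(N^2+|w|^2)}a .
$$

If $a\ge\frac14$, then $|w|\le8R$, and the first three bounds in (12) follow from these inequalities and (9).

If $a<\frac14$, then $a\theta\in[\frac14,2]$. Thus $\theta\tilde H\le CN^2-c|w|^2$ on $M$, and $\theta\tilde H\ge-CN^2$ where $|w|\le2$. With (10), this gives
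$$
\Big|\log\int \exp(\theta\tilde H)\,d\mu_1\Big|\le CN^2,\qquad\langle\mathbf 1_{|w|>t}\rangle\le \exp(CN^2-ct^2).
$$
The first two bounds in (12) follow. For the third, differentiate $\theta^{-1}\log\int \exp(\theta\tilde H)\,d\mu_1$ by the product rule, using $\theta^{-1}\le4a$ and $|\partial_\alpha\theta^{-1}|\le4$.

In both cases, the identity $\partial_\alpha m_\alpha=a\operatorname{Cov}(w,\partial_\alpha(\theta\tilde H))$ gives the last bound.

*Step 3: Speed.* At $\alpha=\hat a$,
$$
\sqrt d\,e=\frac a{\hat a}(\Delta+w_\pi),\qquad\nabla_x\Xi=\frac a{\hat a}\big(\langle w\rangle-w_\pi\big).
$$
By (10) and (12), both $\nabla_x\Xi$ and $\sqrt d\,e\cdot\nabla_x\Xi$ are $O_*(1)$.

The cutoff is active only if $a\le4/d$. On that event, $x$, $\sqrt d\,e\cdot x$ and $(|x|^2-|x_1|^2)/a$ are all $O_*(1)$. Consequently $\partial_\alpha F=O_*(1)$ and $|\hat b|^2=d+O_*(1)$. These estimates prove the first two assertions.

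*Step 4: Comparison with $b$.* Write $b_s(I)=(r/a)e+(m_a-\pi)/a$. By (11) and (12),
$$
b_s(I)-\hat b(I)=(|\Delta|-\sqrt d)\,e+O_*(d^{-1/2})+O_*(1)\mathbf 1_{a\le4/d}.
$$
The last two terms have second moment at most $Cd^{-1/2}$. Since $b(I)=\mathbb E[b_s(I)\mid I]$, it remains to prove the same bound for $\mathbb E[\ell-\sqrt d\mid I]$, where $\ell=|\Delta|$.

Write $x_0=x_1+\ell\xi$ and $t=a\ell$, so that $I=x_1+t\xi$. Given $(x_1,\xi,t)$, the density of $\ell$ is proportional to
$$\ell^{d-2}\exp(-\ell^2/2-\ell\,\xi\cdot x_1),\qquad \ell>t .$$
The function $\zeta=\min(1,\sqrt d\,s)$, with $s=1-t/\ell$, vanishes at $\ell=t$. Integrating by parts against $\zeta$ and then conditioning on $I$ gives
$$
2\,\mathbb E[\ell-\sqrt d\mid I]=\mathbb E\Big[\zeta\,\frac{(\ell-\sqrt d)^2-2+\Delta\cdot x_1}{\ell}+2(1-\zeta)(\ell-\sqrt d)+\frac{a\sqrt d}{\ell}\mathbf 1_{s<d^{-1/2}}\,\Big|\,I\Big].
$$
Anderson's inequality gives $\mathbb E\ell^{-4}\le\mathbb E|x_0|^{-4}=1/((d-2)(d-4))$. So the first term in the bracket has second moment at most $C/d$. The other two vanish unless $s<d^{-1/2}$, an event independent of $\ell$. Their second moments are at most $Cd^{-1/2}$. ∎

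**Proof of Theorem 1.** Lemma 1 gives $\mathcal J(\psi_*)\le C(\kappa+d^{-1/2})$. By Proposition 2,
$$
\mathcal J(\phi/\beta)\le C(\kappa+d^{-1/2})+\varepsilon/\beta.\tag{13}
$$
This proves the bound for $b$, with $2\varepsilon/\beta$ as the last term. The bound for $\hat b$ follows from the third assertion of Lemma 1. ∎

## Appendix C. Convergence of the transport map

Constants may now depend on $k$ and $R$. For $\epsilon\in(0,1)$, let $n_\epsilon=(3R/\epsilon)^k$, and let $P$ be the orthogonal projection onto the span of an $\epsilon$-net of $M$ with at most $n_\epsilon$ points. Then
$$
|y-y'|\le|P(y-y')|+2\epsilon\qquad(y,y'\in M).\tag{14}
$$
All three maps take values in $M$, so it suffices to prove convergence in probability.

**Proof of Theorem 2(i).**

*Step 1: Errors along trajectories.* Let $h=\nabla\phi/\beta$ and $V=\sqrt d\,h/|h|$, so that $\dot X=V(X)$ before time $\tau$. By (13) and Lemma 1, the norms of $|h|-\sqrt d$, $V-b$ and $V-\hat b$ tend to zero. The formula for $u$ gives
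$$
\omega-1=\big(d^{-1/2}+2\kappa\sqrt d\,\big)\big(|h|-\sqrt d\,\big).
$$
Hence $\|\omega-1\|\le o(1)+2\sqrt{\kappa\,\mathcal J(\phi/\beta)}\to0$. By (4) and Cauchy–Schwarz,
$$
\limsup\mathbb E\tau\le1,\qquad \mathcal E:=\int_0^\tau|\dot X_t-\hat b(X_t)|\,dt\to0\quad\text{in }L^1 .
$$

*Step 2: Comparison away from the target.* Introduce the time $\vartheta=\int_0^t dt'/\hat a(X_{t'})$. As long as $\hat a\ge2/d$, variation of constants gives
$$
\Big|X-\exp(-\vartheta)x_0-\int_0^\vartheta \exp(\vartheta'-\vartheta)\,m_{\hat a(X)}(X)\,d\vartheta'\Big|\le\mathcal E.\tag{15}
$$
Since $|m_\alpha|\le R$, it follows that
$$\big|\hat a(X)-\exp(-\vartheta)\big|\le d^{-1/2}\big(\big||x_0|-\sqrt d\,\big|+2R+\mathcal E\big).$$
The trajectory ends on $M$, where $\hat a=0$. So, with probability tending to one, $\vartheta$ reaches $\log(1/\delta)$ while $\hat a$ stays in $[\delta/2,2]$. Let $t(s)$ be the time at which $\exp(-\vartheta)=1-s$, and set $t(s)=0$ on the exceptional event. Then $t(s)=\int\hat a\,d\vartheta\to s$ in probability, uniformly for $s\le1-\delta$.

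The FM trajectory satisfies (15) with no error and with $\exp(-\vartheta')$ in place of $\hat a(X)$. For $\alpha\in[\delta/2,2]$, differentiating (2) gives
$$
\|\nabla_xm_\alpha\|_{\rm op}\le C_\delta,\qquad|\partial_\alpha m_\alpha(x)|\le C_\delta\Big(1+\sup_{y\in M}|x\cdot y|\Big).
$$
Along $Y$, the last supremum is at most $\sup_{y\in M}|x_0\cdot y|+R^2=O_*(1)$. Grönwall's inequality now gives $\sup_{s\le1-\delta}|X_{t(s)}-Y_s|\to0$ in probability.

*Step 3: The terminal segment.* Put $t_\delta=t(1-\delta)$. By Step 1 and Fatou's lemma, $\limsup\mathbb E(\tau-t_\delta)\le\delta$.

Choose $K=K(\epsilon)$, independent of $d$, such that $\|(|P\Delta|-K)_+\|_{L^2}\le\epsilon$. By Jensen's inequality the same bound holds for $Pb$. Applying (4) to the last two terms in
$$|PV|\le K+(|Pb|-K)_++|V-b|$$
gives
$$
\limsup\mathbb E|P(T-X_{t_\delta})|\le K\delta+\epsilon .
$$
Also $\mathbb E|P(Y_1-Y_{1-\delta})|\le\delta\,\mathbb E|P\Delta|\le\delta(\sqrt{n_\epsilon}+R)$. Combine these bounds with Step 2 and (14). Then let $\delta\to0$, and finally $\epsilon\to0$. ∎

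**Proof of Theorem 2(ii).**

*Step 1: A competitor.* Partition $M$ into at most $n_\epsilon$ cells of diameter at most $2\epsilon$, and merge all cells of mass below $\epsilon/n_\epsilon$ into the heaviest one. Draw $\hat x_1$ from $\mu_1$ conditioned on the cell containing $T^{\rm OT}(x_0)$. Then $\hat x_1\sim\mu_1$ and
$$\mathbb P\big(|\hat x_1-T^{\rm OT}(x_0)|>2\epsilon\big)\le2\epsilon .$$
The pair $(x_0,\hat x_1)$ has a density $\varrho\le n_\epsilon/\epsilon$ with respect to $\mu_0\otimes\mu_1$. The field $u'=\mathbb E[\varrho\Delta\mid I]$ is admissible, so (4) and Jensen's inequality give
$$
\mathbb E|T-x_0|\le\int|u|\nu\le\mathsf B_\lambda(u')\le\mathbb E|\hat x_1-x_0|+\frac{C_\epsilon}{\kappa\sqrt d}.\tag{16}
$$

*Step 2: From length to quadratic cost.* For $y\in M$, set $\eta=|x_0-y|-|x_0|$. Then $|\eta|\le R$ and
$$\eta|x_0|+\tfrac12\eta^2=\tfrac12|y|^2-x_0\cdot y .$$
This shows first that $\sup_y|\eta|=O_*(d^{-1/2})$, and then that, uniformly in $y\in M$,
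$$
\sqrt d\,\big(|x_0-y|-|x_0|\big)=\tfrac12|y|^2-x_0\cdot y+O_*(d^{-1/2}).\tag{17}
$$
By (4), (16) and (17), $W_1(T_\sharp\mu_0,\mu_1)\to0$. We can therefore choose $\tilde T\sim\mu_1$, on an enlarged probability space, with $\mathbb E|T-\tilde T|\to0$.

For $M$-valued random variables $y$, let $\mathcal C(y)=\mathbb E[\frac12|y|^2-x_0\cdot y]$. By (8), $\mathcal C$ is uniformly continuous in $L^2$, with a modulus independent of $d$. By (16) and (17), $\mathcal C(T)\le\mathcal C(\hat x_1)+o(1)$. As $\epsilon$ is arbitrary,
$$
0\le\mathsf g:=\mathcal C(\tilde T)-\mathcal C(T^{\rm OT})\longrightarrow0 .
$$

*Step 3: Dimension-free stability.* Write $T^{\rm OT}=\nabla f$ with $f$ convex and $R$-Lipschitz. The Fenchel gap $D=f(x_0)+f^*(\tilde T)-x_0\cdot\tilde T$ is nonnegative and has mean $\mathsf g$. For a unit vector $\xi$ and $t>0$,
$$
t\,\xi\cdot(\tilde T-T^{\rm OT})\le D+\big[f(x_0+t\xi)-f(x_0)-t\,\xi\cdot\nabla f(x_0)\big].
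$$
The bracket is nonnegative. Its mean is at most $Rt^2/2$, because Gaussian integration by parts gives
$$\frac{d^2}{dt^2}\,\mathbb Ef(x_0+t\xi)=\mathbb E\big[(\xi\cdot x_0)\,\partial_\xi f(x_0+t\xi)\big]\le R .$$
Using both $\pm\xi$ and optimizing over $t$ yields $\mathbb E|\xi\cdot(\tilde T-T^{\rm OT})|\le\sqrt{8R\mathsf g}$. Summing over an orthonormal basis of the range of $P$ and using (14), we obtain
$$
\mathbb E|\tilde T-T^{\rm OT}|\le2\epsilon+n_\epsilon\sqrt{8R\mathsf g}.
$$
Let $d\to\infty$ and then $\epsilon\to0$. ∎

## Appendix D. The critical window

Write $x=(\bar x,z)$, let $p(s,\cdot)$ be the density of $\bar\mu_s$, and let $\|\cdot\|_{(p)}$ be the norm of $L^2(p\,ds\,d\bar x)$. A bridge of finite cost has marginal densities $\varrho\,p$, and
$$\|\varrho\|_{(p)}^2=1+\int_0^1\chi^2\big(\operatorname{law}(\gamma_s)\,\|\,\bar\mu_s\big)\,ds .$$
Call the bridge *regular* if its relative momentum $J=\varrho\,\mathbb E[\dot\gamma_s\mid\gamma_s=\cdot\,]$ satisfies $\|J\|_{(p)}<\infty$. The interpolant $\bar I$ is regular.

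**Proof of Theorem 3.**

*Step 1: Regular bridges approach the infimum.* Let $\gamma$ have finite cost, let $\zeta\sim\mathcal N(0,I_n)$ be independent of it, and fix $c\in(0,1)$. With $\sigma(s)^2=(1-cs)^2-c^2(1-s)^2$, define a new bridge by
$$
\tilde\gamma_{cs}=c\gamma_s+\sigma(s)\zeta\quad(0\le s\le1),\qquad\tilde\gamma_t=t\gamma_1+(1-t)\zeta\quad(c\le t\le1).
$$
The kernel $y\mapsto cy+\sigma(s)\zeta$ sends $\bar\mu_s$ to $\bar\mu_{cs}$. By data processing, the $\chi^2$ term does not increase. Since
$$\int_0^1\sigma'(s)^2ds=\frac{c(1-c)}2\log\frac{1+c}{1-c},$$
the kinetic energy increases by at most $o(1)$ as $c\uparrow1$.

Next fix $\eta\in(0,1)$ and choose $L$ with $\mathbb P(\sup|\gamma|>L)\le\eta^2$. Keep the paths of $\tilde\gamma$ with weight $(1-\eta)\mathbf 1_{\sup|\gamma|\le L}$. The missing endpoint masses have densities $f_0,f_1\le1$ with respect to the endpoint laws. These have a common mean $\mathsf m\ge\eta$ and $L^2$ norms at most $2\eta$.

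Restore the missing mass by adding straight interpolant paths with weight $f_0(\bar x_0)f_1(x_1)/\mathsf m$. This weight is bounded and has $L^2$ norm at most $4\eta$. Hence $\|\varrho\|_{(p)}$ and the kinetic energy each increase by at most $O(\eta)$.

The resulting bridge is regular. The added paths, and the kept paths at times $t\ge c$, contribute at most $C\,\mathbb E[|\bar\Delta|\mid s,\bar I]$ to $|J|$. At $t=cs$ we have $1-c\le\sigma(s)\le1-t$. So the momentum density of the kept paths at $y$ is at most
$$
C(1+\mathbb E|\dot\gamma_s|)\exp\Big(C|y|-\frac{|y|^2}{2(1-t)^2}\Big),
$$
whereas
$$p(t,y)\ge C^{-1}\exp\Big(-C|y|-\frac{|y|^2}{2(1-t)^2}\Big).$$
The square of the first expression divided by the second is integrable in $(t,y)$, as required.

*Step 2: Upper bound.* Set $Q_d=\sqrt d\,(\mathsf B_\lambda(u)-\mathbb E|z_0|)$. Lift a regular bridge to the path $(\gamma_s,(1-s)z_0)$, with $z_0$ an independent standard Gaussian. This path joins $\mu_0$ to $\mu_1$, so
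$$
u'=\mathbb E\big[\big(J(s,\bar I),\,-\varrho(s,\bar I)\,z_0\big)\mid I\big]
$$
is admissible. Jensen's inequality gives
$$
\int|u'|\nu\le\mathbb E|z_0|+\mathbb E|z_0|^{-1}\cdot\frac12\,\mathbb E\int_0^1|\dot\gamma_s|^2ds,\qquad\|u'\|^2\le\|J\|_{(p)}^2+d\,\|\varrho\|_{(p)}^2 .
$$
Since $\sqrt d\,\mathbb E|z_0|^{-1}\to1$, Step 1 yields
$$
\limsup Q_d\le\inf\mathcal F_{\kappa_*}+\frac1{4\kappa_*}.\tag{18}
$$

*Step 3: Lower bound.* Write $X_t=(\bar X_t,z_t)$. Before time $\tau$ we have $|\dot{\bar X}|^2+|\dot z|^2=d$, so $\frac12|\dot{\bar X}|^2\le\sqrt d\,(\sqrt d-|\dot z|)$. Also $z_\tau=0$. By (4),
$$
Q_d\ge\sqrt d\;\mathbb E\big(\sqrt d\,\tau-|z_0|\big)+\frac{\|\omega\|^2}{4\kappa}
\ge\frac12\,\mathbb E\int_0^\tau|\dot{\bar X}_t|^2dt+\frac{\|\omega\|^2}{4\kappa}.\tag{19}
$$
Together with (18), this bounds the kinetic energy and proves tightness. It also shows that $\tau\to1$ in probability. Since
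$$|z_0|-\sqrt d\,t\le|z_t|\le\sqrt d\,(\tau-t),$$
we get $1-|z_t|/\sqrt d-t\to0$ in probability, uniformly for $t\le\tau$.

The energy bound gives $\bar X_1-\bar X_\tau\to0$ in probability. Since $r(x_0)\ge|z_0|$, (4) gives $W_1(T_\sharp\mu_0,\mu_1)\le Q_d/\sqrt d\to0$. Thus every limit point $\gamma$ is a bridge.

Pass to a subsequence along which $\bar X\to\gamma$ in law and $\|\omega\|\to\Lambda$. For $0\le f\in C_c((0,1)\times\mathbb R^n)$, apply (4) and Cauchy–Schwarz to the function $f(1-|z|/\sqrt d,\bar x)$. At $x=I$ its first argument tends to $s$ in probability, so in the limit
$$
\mathbb E\int_0^1f(t,\gamma_t)\,dt\le\Lambda\,\|f\|_{(p)} .
$$
Hence the marginals of $\gamma$ have densities $\varrho\,p$ with $\|\varrho\|_{(p)}\le\Lambda$. By (18), (19) and lower semicontinuity of the kinetic energy, $\gamma$ minimizes $\mathcal F_{\kappa_*}$.

*Step 4: The marginals.* Under mixtures of path laws, the kinetic energy is affine and the $\chi^2$ term is strictly convex in the marginals. All minimizers therefore share their marginals at almost every time, and by continuity at every time.

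Suppose these marginals are $\bar\mu_s$. Mix a minimizer, with a small weight $\eta$, with the straight paths of the coupling $(x_0,\hat x_1)$ of Appendix C, constructed in $\mathbb R^n$. That coupling has bounded density, so the $\chi^2$ term of the mixture is $O(\eta^2)$. The kinetic energy of the minimizer is thus at most that of the straight paths. Letting $\epsilon\to0$ shows that it equals $\frac12W_2^2(\bar\mu_0,\mu_1)$.

It follows that $(\bar\mu_s)$ is the displacement interpolation. Comparing second moments at $s=\frac12$ gives $\mathbb E[\bar x_0\cdot T^{\rm OT}(\bar x_0)]=0$, so the independent coupling is optimal. By uniqueness in Brenier's theorem that coupling is deterministic, and $\mu_1$ is a point mass. ∎
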